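# OPTICS with Few Orderings for All Density Thresholds

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An OPTICS diagram displays the clusters at all radii along one ordering of the $n$ input points. The ordering, however, depends on the density threshold *minPts*. This paper asks how many orderings are needed so that every $\mathit{minPts}\in[1,n]$ has a $\rho$-approximate diagram, in the sense of Gan and Tao, on one of them. The answer has a sharp threshold at $\rho=1$, that is, at distortion factor 2. For $\rho\ge1$, $O(1+\log n/\log(1+\rho))$ orderings suffice in any metric space, and this is optimal even in the plane. For every fixed $\rho<1$, some planar datasets need $\sqrt n/\mathrm{polylog}\,n$ orderings. For fixed $\rho>0$, this is tight up to polylogarithmic factors on datasets of fixed dimensionality and polynomial spread. We also show that the best worst-case distortion achievable with $m$ orderings is $\Theta(n^{1/(2m)})$, and that exact diagrams can require $\Omega(n/\log n)$ orderings.

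**KEYWORDS:** OPTICS; Density-Based Clustering; Seriation; Lower Bounds

## 1 INTRODUCTION

DBSCAN [9] has two parameters, a radius $\epsilon$ and a density threshold *minPts*. OPTICS [2] spares the user from choosing the first. It arranges the points along a horizontal axis and draws a bar over each, so that the clusters at all radii appear as valleys. Moving from one $\epsilon$ to another only moves a horizontal line across a fixed picture.

Moving from one *minPts* to another is a different matter. Consider a rectangle of width 12 and height 3, whose top corners are $A,B$ and whose bottom corners are $C,D$, with $D$ below $A$. Put 20 points at each corner. Along each long side, put 11 more points at unit spacing. DBSCAN groups the corners as follows:

- For $\mathit{minPts}=3$ and $\epsilon=1$, the long sides are dense enough to connect, and the groups are $\{A,B\}$ and $\{C,D\}$.
- For $\mathit{minPts}=20$ and $\epsilon=3$, the long sides break in the middle, and the groups are $\{A,D\}$ and $\{B,C\}$.

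An ordering of four objects has only three adjacent pairs. Hence no single axis can display both clusterings, however the bars are drawn.

Re-sorting the axis has a cost. Diagrams on different axes cannot be compared bar by bar, and a data layout that follows one axis is not clustered for another. Gan and Tao [12] formalized what it means to preserve valleys up to a factor of $1+\rho$, and their definition leaves much freedom in the ordering. They used the freedom to save time at one constant *minPts*. We ask how far it allows different values of *minPts* to *share* an axis:

> How many orderings of a dataset are needed so that every *minPts* has a $\rho$-approximate OPTICS diagram on one of them?

### 1.1 Our Results

The table gives the worst-case number of axes. The *spread* $\Delta$ is the ratio of the largest to the smallest distance between two input points. All the lower bounds are attained in the Euclidean plane, and hold even if the bars may be redrawn arbitrarily for each *minPts*.

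| Precision | Number of axes | Datasets |
|---|---|---|
| $\rho\ge1$ | $\Theta\big(1+\frac{\log n}{\log(1+\rho)}\big)$ | any metric space |
| fixed $0<\rho<1$ | between $\sqrt n/\mathrm{polylog}\,n$ and $O(\sqrt{n\log n})$ | $\mathbb R^d$, fixed $d\ge2$, polynomial spread |
| fixed $0<\rho\le0.15$ | $\Theta(\sqrt{n\log\Delta})$ | $\mathbb R^d$, fixed $d\ge2$, spread at most $\Delta$, where $n^3\le\Delta\le2^{n/\log^2n}$ |
| $\rho=0$ | between $\Omega(n/\log n)$ and $n$ | $\mathbb R^d$, $d\ge2$, polynomial spread |

The number thus jumps from logarithmic to polynomial as soon as $\rho$ drops below 1. At the other extreme, $m$ axes always achieve distortion $1+\rho=6n^{1/(2m)}$, which is optimal up to an absolute constant. For one axis, the optimal worst-case distortion is $\Theta(\sqrt n)$.

The threshold comes from two ideas:

- Idea 1: *Rerouting*. Raising *minPts* by half can destroy the path that connects two points of a cluster. We show that if the two points remain core points, another path always exists at twice the radius. Consequently, the exact OPTICS sequence for one *minPts* remains valid, with $\rho=1$, for all values up to 1.5 times as large. Fourteen runs of OPTICS cover every $\mathit{minPts}\le1000$ on any dataset.
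- Idea 2: *Cyclic conflicts*. We build a three-legged configuration on which $t$ prescribed values of *minPts*, even consecutive ones, cannot share an axis with distortion below $2^{1-1/t}$. Letting $t$ grow pushes this bound to 2.

As a by-product, we obtain an $O(n\log n)$-space index, in any metric space, that groups core points by cluster at any $(\epsilon,\mathit{minPts})$ with distortion 2. Our upper bounds are constructive in polynomial time, but we do not try to optimize that time.

### 1.2 Paper Organization

Section 2 reviews the definitions and earlier work. Section 3 characterizes the axes on which a diagram can be drawn. Sections 4 and 5 establish the upper and lower bounds, respectively. Section 6 concludes. The longer proofs are in the appendix.

## 2 RELATED WORK

### 2.1 DBSCAN and OPTICS

**DBSCAN.** Let $P$ be a set of $n\ge2$ points in a metric space, and let $B(p,r)$ be the set of points of $P$ within distance $r$ of $p$. We write $k$ for *minPts*. The *core distance* $c_k(p)$ is the least $r$ with $|B(p,r)|\ge k$. A point $p$ is *$(k,H)$-core* if $c_k(p)\le H$.

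The graph $G_k(H)$ has the $(k,H)$-core points as vertices, and joins two of them if their distance is at most $H$. Its components are the DBSCAN clusters at radius $H$, restricted to core points.

Let $u_k(p,q)$ be the least $H$ at which $p$ and $q$ are in the same component of $G_k(H)$. This is the level at which they merge in the HDBSCAN hierarchy [4]. Both $c_k$ and $u_k$ are nondecreasing in $k$, and
$$u_k(p,q)\ge\max\{c_k(p),c_k(q)\},\qquad u_k(p,q)\le\max\{u_k(p,r),u_k(r,q)\}.\tag{1}$$

**OPTICS.** A *height-augmented permutation* [12] is a sequence $\sigma=(o_1,h_1),\dots,(o_n,h_n)$, where $o_1,\dots,o_n$ is an ordering of $P$ and the heights are nonnegative. We take $h_1=\infty$. An *$H$-valley* is a maximal run $o_x,\dots,o_y$ with $y>x$, $h_x>H$, and $h_{x+1},\dots,h_y\le H$. Its *backbone* consists of its $(k,H)$-core points.

For $p=o_a$ and $q=o_b$ with $a<b$, define
$$\mathit{wall}_\sigma(p,q)=\max_{a<i\le b}h_i,\qquad v^\sigma_k(p,q)=\max\{\mathit{wall}_\sigma(p,q),c_k(p),c_k(q)\}.$$
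The two points are in the backbone of the same $H$-valley if and only if $v_k^\sigma(p,q)\le H$.

Let $\sigma_k$ be the sequence that OPTICS outputs for $\mathit{minPts}=k$ with no cap on the radius ($\epsilon_{max}=\infty$). The only property of $\sigma_k$ that we need is the following. Its proof in [12] does not use coordinates, so it holds in any metric space.

**Lemma 2.1** ([12, Lemma A.2]). *For distinct $p,q\in P$, $v_k^{\sigma_k}(p,q)=u_k(p,q)$.*

### 2.2 ρ-Approximate OPTICS

Definition 4.1 of [12] makes two demands on $\sigma$. Two points that share the backbone of an $H$-valley in $\sigma_k$ must do so in $\sigma$. Two points that share the backbone of an $H$-valley in $\sigma$ must share that of a $(1+\rho)H$-valley in $\sigma_k$. By Lemma 2.1, this is equivalent to the following.

**Definition 2.2.** *The sequence $\sigma$ is **$\rho$-approximate for $k$** if, for all distinct $p,q\in P$,*
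$$v_k^\sigma(p,q)\le u_k(p,q)\le(1+\rho)\,v_k^\sigma(p,q).\tag{2}$$

The range considered in [12] is $0<\rho<1$. We allow every $\rho\ge0$, and call $\gamma=1+\rho$ the *distortion*. As in [12], the guarantee concerns backbones and says nothing about non-core points. Logarithms are base 2 unless indicated.

### 2.3 Multiple Values of minPts

Neto et al. [15] compute the hierarchies for a range of *minPts* from one graph, and remark that a small change of *minPts* typically changes little. MustaCHE [14] lets a user compare these hierarchies visually. Our results give worst-case bounds on how many of them must be shown. FINEX [17] uses one ordering to answer queries that either lower $\epsilon$ or raise *minPts*. It does so with additional computation, and does not require the resulting clusters to be valleys.

The graphs $G_k(H)$ form the 1-skeleton of the degree-Rips bifiltration. Its stability is studied in [3, 16]. Sparse approximations were recently given in [7, 8], with linear size for fixed precision and bounded doubling dimension. These approximations represent all parameter values by a graph or a complex, and do not place the clusters on a line.

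Small families of orderings also appear as locality-sensitive orderings [5, 10], which serve pairs of points rather than cluster hierarchies. We know of no earlier bound on the number of orderings needed across *minPts*, other than the trivial bound $n$.

## 3 FORMALIZATION OF AXES

**Definition 3.1.** *An **axis** is a linear order $\prec$ on $P$. It **serves** $k$ with distortion $1+\rho$ if some choice of heights turns it into a $\rho$-approximate sequence for $k$. We denote by $\mathcal A(P,\rho)$ the least number of axes such that every $k\in[1,n]$ is served by one of them.*

The heights can be eliminated from this definition (proof in Appendix A):

**Lemma 3.2 (Betweenness Lemma).** *An axis serves $k$ with distortion $\gamma$ if and only if all triples $p\prec r\prec q$ satisfy*
$$u_k(p,r)\le\gamma\cdot\max\{u_k(p,q),c_k(r)\}.\tag{3}$$

In words, a core point lying between two members of a cluster must join that cluster before the radius has grown by more than a factor of $\gamma$. This is a multiplicative relaxation of the Robinson condition in seriation (see, e.g., [6]).

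To illustrate, take one point from each corner of our rectangle. Their core distances are 0 for all $k\le20$. For $k=3$, the pairs $AB$ and $CD$ form at radius 1 and merge at radius 3. For $k=20$, the pairs $AD$ and $BC$ form at radius 3 and merge at radius 4. On any axis, one of these four pairs has a third corner between its members. By (3), an axis serving both values has distortion at least $4/3$.

On the real line, the sorted order satisfies (3) with $\gamma=1$ for every $k$. The plane is therefore the first interesting case.

## 4 SHARING AXES

Two of our upper bounds reuse an entire OPTICS sequence, heights included. They rest on the following observation.

**Lemma 4.1.** *Let $k_0\le k$. Suppose that $u_k(p,q)\le(1+\rho)\max\{u_{k_0}(p,q),c_k(p),c_k(q)\}$ for all distinct $p,q$. Then $\sigma_{k_0}$ is $\rho$-approximate for $k$.*

*Proof.* By Lemma 2.1 and $c_{k_0}\le c_k$, the maximum in the hypothesis equals $v_k^{\sigma_{k_0}}(p,q)$. This gives the second inequality of (2). The first follows from (1) and $u_{k_0}\le u_k$. □

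When $\sigma_{k_0}$ is reused, its backbones are read with the core distances of $k$. Appendix A shows how to draw bars on the same axis directly from $u_k$, if that is preferred.

### 4.1 Distortion Two

Raising *minPts* by one can increase a core distance by an arbitrary factor. Connections between points that remain core are far more robust (proof in Appendix B):

**Lemma 4.2 (Rerouting Lemma).** *In any metric space, if $k_0\le k\le(3k_0+1)/2$, then for all distinct $p,q\in P$,*
$$u_k(p,q)\le\max\{2u_{k_0}(p,q),c_k(p),c_k(q)\}.$$

Define $k_1=1$ and $k_{i+1}=\lfloor(3k_i+1)/2\rfloor+1$, which gives $1,3,6,10,16,25,39,\dots$. By Lemmas 4.1 and 4.2, $\sigma_{k_i}$ is 1-approximate for every $k\in[k_i,k_{i+1})$. Since $k_i\ge(3/2)^{i-1}$, we obtain our first main result:

**Theorem 4.3.** *For $n$ points in any metric space, the exact OPTICS sequences at no more than $1+\log_{3/2}n$ values of minPts, chosen independently of the data, include a 1-approximate sequence for every minPts. In particular, $\mathcal A(P,1)\le1+\log_{3/2}n$.*

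The theorem combines directly with the cluster group-by method of [12].

**Corollary 4.4.** *In any metric space, there is an $O(n\log n)$-space structure that, given $k$, $\epsilon$, and a set $Q$ of $(k,\epsilon)$-core points, partitions $Q$ as follows. Points in the same cluster at radius $\epsilon$ are grouped together, and points grouped together are in the same cluster at radius $2\epsilon$. A query takes $O(|Q|)$ time, plus the time to sort $|Q|$ integers in $[1,n]$.*

*Proof.* For each sequence of Theorem 4.3, store the ranks of the points and a linear-space, constant-time range-maximum structure [11] on the heights. Sort $Q$ by rank in the sequence responsible for $k$. Cut between consecutive points whose wall exceeds $\epsilon$. Correctness follows from (2). □

### 4.2 Larger Distortion

With fewer axes, each must serve a wide range of *minPts*. Fix a real number $g\ge1$, to be thought of as the middle of that range. Give each pair of points the weight
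$$\omega_g(x,y)=\min_{1\le j\le n}\Big(\max\{1,g/j\}\cdot\max\{c_j(x),c_j(y),\mathit{dist}(x,y)\}\Big).$$
Thus a pair may use any density threshold $j$, but pays a penalty for using one below $g$.

The components of the graph formed by the pairs with $\omega_g\le H$ are nested as $H$ grows. Hence there is an axis $\prec_g$ on which all of them, for all $H$, are contiguous. We prove in Appendix C:

**Lemma 4.5.** *The axis $\prec_g$ serves every $k\in[1,n]$ with distortion $6\max\{k/g,\,g/k\}$.*

Every $k\in[1,n]$ is within a factor of $n^{1/(2m)}$ of one of the numbers $g_i=n^{(2i-1)/(2m)}$, $1\le i\le m$. Therefore:

**Theorem 4.6.** *For $n$ points in any metric space and any integer $m\ge1$, $\mathcal A(P,\rho)\le m$ whenever $1+\rho\ge6n^{1/(2m)}$.*

### 4.3 Smaller Distortion in Low Dimensional Space

**Theorem 4.7.** *Let $P\subset\mathbb R^d$, with $d$ fixed, have spread at most $\Delta\ge2$, and let $0<\rho\le1$. The exact OPTICS sequences at $O\big((1/\rho)^{(d+1)/2}\sqrt{n\log\Delta}\big)$ values of minPts include a $\rho$-approximate sequence for every minPts.*

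*Proof.* Scale $P$ so that all distances between distinct points lie in $[1,\Delta]$. Set $\eta=\rho/4$ and $\epsilon_j=(1+\eta)^j$ for $0\le j\le\lceil\log_{1+\eta}\Delta\rceil$. Let $Z_j$ be a maximal subset of $P$ whose pairwise distances exceed $\eta\epsilon_j$. For each $j$ and each $z\in Z_j$, record the *count* $|B(z,(1+\eta)\epsilon_j)|$.

By a volume argument, each point contributes to $O((1/\rho)^d)$ counts for each $j$. The sum $W$ of all the counts is thus $O((1/\rho)^{d+1}n\log\Delta)$. Set $M=\lceil\sqrt W\rceil\ge2$. At most $M$ counts are $M$ or larger. Select the values $1,\dots,M$, together with $N+1$ for each count $N\ge M$, discarding any that exceed $n$. This selects at most $2M$ values.

Given $k$, let $k_0\le k$ be the largest selected value, and assume $k_0<k$. Then $k_0\ge M$, and no count lies in $[k_0,k-1]$. For any $x\in P$, take the least $j$ with $\epsilon_j\ge c_{k_0}(x)$, and a point $z\in Z_j$ within $\eta\epsilon_j$ of $x$. The count of $z$ is at least $k_0$, hence at least $k$. Since $c_{k_0}(x)\ge1$,
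$$c_k(x)\le(1+2\eta)\epsilon_j\le(1+2\eta)(1+\eta)\,c_{k_0}(x)\le(1+\rho)\,c_{k_0}(x).$$
So $G_{k_0}(H)$ is a subgraph of $G_k((1+\rho)H)$ for every $H$. This gives $u_k\le(1+\rho)u_{k_0}$, and Lemma 4.1 applies. □

## 5 LOWER BOUNDS

Our datasets are assembled from planar *gadgets*. The gadgets are placed along a line, far enough apart not to interact at the radii considered. Any surplus points are placed far away as well, to make the size exactly $n$.

We describe gadgets with *piles* of coincident points, which is harmless. Each argument shows that an axis must violate (3), and does so by some additive margin $\mu>0$. Moving every point by at most $\eta=\mu/(4+4\gamma)$ changes each $c_k$ and $u_k$ by at most $2\eta$, so the violation persists. We may therefore move the points to distinct nodes of a grid of side $\eta/n$.

### 5.1 Spiders

Fix an integer $K$, and consider only $k\le K$. A *spider* has a center and three identical legs, which lie on rays at mutual angles of $120°$. Each leg is a concatenation of $t$ *segments*. Every segment endpoint carries a pile of $K$ points, called an *anchor*, and the center is one anchor shared by the legs. Anchors have core distance 0. The outermost anchor of a leg is its *tip*.

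A segment is

- *passable* at $(k,H)$ if its two anchors are connected in $G_k(H)$;
- *blocked* at $(k,H)$ if it contains an open interval of length greater than $H$ with no $(k,H)$-core point.

Two points on different legs are at least as far from each other as either is from the center. This has two consequences. First, if a point of a segment is farther than $H$ from both anchors, its ball of radius $H$ lies in the interior of that segment. Second, a blocked segment separates the tip of its leg, in $G_k(H)$, from the center and the other legs.

The next lemma adapts the asteroidal-triple obstruction for interval graphs [13].

**Lemma 5.1 (Spider Lemma).** *Suppose that for each $j\in[1,t]$ there are $k_j\le K$ and $H_j>0$ such that the $j$-th segments are passable at $(k_j,H_j)$, while every leg has a segment blocked at $(k_j,\gamma H_j)$. Then no axis serves all of $k_1,\dots,k_t$ with distortion $\gamma$.*

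*Proof.* Take one point from each anchor, and let $z_1\prec z_2\prec z_3$ be those from the tips. Walk from $z_1$ to the center and on to $z_3$, one anchor at a time. Some step joins anchors $p,q$ with $p\prec z_2\prec q$. If this step crosses a $j$-th segment, then $u_{k_j}(p,q)\le H_j$ and $c_{k_j}(z_2)=0$. But the leg of $z_2$ has a blocked segment, so $u_{k_j}(p,z_2)>\gamma H_j$. This violates (3). □

### 5.2 Optimality for Distortion at Least Two

**Theorem 5.2.** *For any integer $m\ge1$, if $1+\rho<\lfloor n^{1/(2m)}/5\rfloor$, there is a planar set $P$ of $n$ points with $\mathcal A(P,\rho)>m$.*

*Proof.* Set $R=\lfloor n^{1/(2m)}/5\rfloor>\gamma$, $\kappa_i=(2R^2)^i$, and $K=\kappa_m$. For each $i\in[0,m-1]$, build a spider with two segments per leg. The first has length $3R^2$, with a pile of $\kappa_i$ points at each interior integer position. The second has length $R$ and an empty interior.

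- For $k=\kappa_i$, the first segment is passable at radius 1, and the second is blocked at radius $\gamma$.
- For $\kappa_{i+1}\le k\le K$, the second segment is passable at radius $R$. The first is blocked at radius $\gamma R<R^2$, because a point in its open middle third has at most $(2R^2-1)\kappa_i<k$ points within that radius.

By Lemma 5.1, no two of $\kappa_0,\dots,\kappa_m$ share an axis. Each spider has at most $7K+9R^2\kappa_i<12K$ points. The total is less than $12m(2/25)^m n\le n$. □

Theorems 4.6 and 5.2 determine the best worst-case distortion for $m$ axes to be $\Theta(n^{1/(2m)})$, with constants independent of $m$. They also give:

**Corollary 5.3.** *For $\rho\ge1$, the maximum of $\mathcal A(P,\rho)$ over $n$-point sets is $\Theta(1+\log n/\log(1+\rho))$, both in the plane and in general metric spaces.*

*Proof.* For the upper bound, use Theorem 4.3 if $\gamma\le36$. Otherwise use Theorem 4.6 with $m=\lceil\log n/\log\gamma\rceil$. For the lower bound, use Theorem 5.2 with $m=\lfloor\log n/(2\log(5\gamma+5))\rfloor$; the case $m=0$ is trivial. □

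### 5.3 Distortion Below Two

Within a factor of 2, the radius at which a segment becomes passable can be any monotone function of *minPts*.

**Lemma 5.4.** *Let $\lambda>0$, and let $f:\{4,\dots,K\}\to[\lambda,2\lambda]$ be nondecreasing. There is a segment of length $4\lambda$, with $K$ points besides its anchors, such that for every $k\in[4,K]$ it is passable at $(k,f(k))$ and blocked at $(k,H)$ for all $H<f(k)$.*

*Proof.* Put the anchors at positions $0$ and $4\lambda$, and single points $x,y,z$ at $\lambda,2\lambda,3\lambda$. For each $i\in[4,K]$, add one *support point* at $2\lambda-f(i)\in[0,\lambda]$.

At radius $f(k)\ge\lambda$, the points $x$ and $z$ are core because each is adjacent to an anchor. The ball of $y$ contains $x,y,z$ and the support points $4,\dots,k$, so $y$ is core too. The segment is thus passable.

At radius $H<f(k)\le2\lambda$, the ball of $y$ contains at most $3+(k-4)<k$ points. Hence the interval $(\lambda,3\lambda)$ has no core point. □

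We will use many spiders, and need every large set of values to be caught by one of them. The next lemma follows the halving argument used for stabbing interval chains [1].

**Lemma 5.5.** *Fix $j\ge1$, and let $I$ consist of $2^L$ consecutive integers, $L\ge1$. There is a family of $O(2^LL^{j-1})$ partitions of $I$ into $j+1$ intervals such that every $S\subseteq I$ with $|S|\ge2^j$ meets all the intervals of some partition in the family.*

*Proof.* Let $T_j(L)$ be the size needed. We have $T_0(L)=1$, and $T_j(0)=0$ for $j\ge1$.

If $S$ lies in one half of $I$, use a partition of that half into $j+1$ intervals, and extend an end interval over the other half. Otherwise $S$ meets both halves, and one of them contains at least $2^{j-1}$ of its elements. Use a partition of that half into $j$ intervals, with the other half as one more interval.

Hence $T_j(L)\le2T_j(L-1)+2T_{j-1}(L-1)$. This yields $T_1(L)=O(2^L)$, and then the claim by induction on $j$. □

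We can now prove our second main result, that the distortion in Theorem 4.3 cannot be lowered.

**Theorem 5.6.** *Fix $0<\rho<1$, and an integer $t\ge2$ with $1+\rho<2^{1-1/t}$. There are planar sets $P$ of $n$ points and spread $O(n^2)$ with*
$$\mathcal A(P,\rho)=\Omega\big(\sqrt n\,/\log^{(t-2)/2}n\big).$$

*Proof.* Let $I=\{4,\dots,K\}$, where $K-3$ is a power of 2. Take the partitions of $I$ into $t$ intervals given by Lemma 5.5 with $j=t-1$. For each partition $I_1<\dots<I_t$, build a spider whose $j$-th segment is given by Lemma 5.4 with
$$\lambda_j=2^{j/t},\qquad f_j(k)=\begin{cases}\lambda_j&\text{if }k\in I_1\cup\dots\cup I_j,\\2\lambda_j&\text{otherwise.}\end{cases}$$

Take any $k_1\in I_1,\dots,k_t\in I_t$. Segment $j$ is passable at $(k_j,\lambda_j)$. Its cyclic predecessor is blocked at $(k_j,\gamma\lambda_j)$, because
$$f_{j-1}(k_j)=2\lambda_{j-1}=2^{1-1/t}\lambda_j\quad(j\ge2),\qquad f_t(k_1)=2=2^{1-1/t}\lambda_1.$$
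By Lemma 5.1, no axis serves a value from each of the $t$ intervals. By Lemma 5.5, every axis therefore serves fewer than $2^{t-1}$ values of $I$, so $\Omega(K)$ axes are needed.

There are $O(K\log^{t-2}K)$ spiders with $O(K)$ points each. We can thus take $K=\Theta(\sqrt n/\log^{(t-2)/2}n)$. The margin is a positive constant and the diameter is $O(n)$, so the spread is $O(n^2)$. □

For exact diagrams, almost nothing can be shared in the worst case.

**Theorem 5.7.** *There are planar sets $P$ of $n$ points and spread $O(n^3)$ with $\mathcal A(P,0)=\Omega(n/\log n)$.*

*Proof.* For each of the $O(\log K)$ bit positions, let $b(k)$ be that bit of $k$. Build a spider with two segments from Lemma 5.4, using $\lambda=1$ and
$$f_1(k)=1+\frac{2k+b(k)}{4K},\qquad f_2(k)=1+\frac{2k+1-b(k)}{4K}.$$
If $b(k)=0$, segment 1 is passable at a radius where segment 2 is blocked. If $b(k)=1$, the roles are reversed.

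Any two values in $[4,K]$ differ in some bit, so Lemma 5.1 with $\gamma=1$ gives them different axes. The construction has $O(K\log K)$ points, diameter $O(n)$, and margin $1/(4K)$. □

### 5.4 Dependence on the Spread

For small $\rho$, Theorem 4.7 is optimal in both $n$ and $\Delta$. The reason is that gadgets at different scales can draw their density from one common pile (proof in Appendix D):

**Theorem 5.8.** *Let $\rho\le0.15$ and $n^3\le\Delta\le2^{n/\log^2n}$. There are planar sets $P$ of $n$ points and spread at most $\Delta$ with $\mathcal A(P,\rho)=\Omega(\sqrt{n\log\Delta})$.*

## 6 CONCLUSIONS

This paper has determined how far OPTICS diagrams for different values of *minPts* can share their horizontal axes. At distortion 2, logarithmically many runs of OPTICS represent all values in any metric space. At any fixed smaller distortion, about $\sqrt n$ axes can be necessary in the plane. About as many suffice for fixed $\rho>0$, fixed dimensionality, and polynomial spread.

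Our bounds are tight up to constant factors for $\rho\ge1$, and for fixed $0<\rho\le0.15$ under the conditions of Theorems 4.7 and 5.8. A polylogarithmic gap remains for $0.15<\rho<1$ at polynomial spread, and a logarithmic gap for $\rho=0$. We have not determined the number of axes for $0.15<\rho<1$ when the spread or the dimensionality is unrestricted.

## APPENDIX

## A PROOF OF LEMMA 3.2

*The only-if direction.* Let $\sigma$ satisfy (2), and let $p\prec r\prec q$. Then $\mathit{wall}_\sigma(p,r)\le\mathit{wall}_\sigma(p,q)\le u_k(p,q)$, and also $c_k(p)\le u_k(p,q)$. Hence $v_k^\sigma(p,r)\le\max\{u_k(p,q),c_k(r)\}$. The second inequality of (2) now gives (3).

*The if direction.* Let $o_1\prec\dots\prec o_n$ satisfy (3). Set $h_1=\infty$ and, for $i\ge2$,
$$h_i=\min\{u_k(o_a,o_b):a<i\le b\}.$$
Then $\mathit{wall}_\sigma(p,q)\le u_k(p,q)$ for all distinct $p,q$. Together with (1), this gives the first inequality of (2).

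For the second, let $p\prec q$ and $H=v_k^\sigma(p,q)$. List the $(k,H)$-core points from $p$ to $q$ in axis order; the list includes $p$ and $q$. By (1), it suffices to show that $u_k(x,y)\le\gamma H$ for consecutive points $x\prec y$ of the list.

Write $y=o_i$. Since $h_i\le H$, there are $a<i\le b$ with $u_k(o_a,o_b)\le H$. The point $o_a$ is $(k,H)$-core, so it is not strictly between $x$ and $y$. Hence $o_a\preceq x\prec y\preceq o_b$. Both $u_k(o_a,x)$ and $u_k(o_a,y)$ are at most $\gamma H$: this follows from (3) for a point strictly between $o_a$ and $o_b$, and is immediate for a point equal to one of them. By (1), $u_k(x,y)\le\gamma H$. □

## B PROOF OF LEMMA 4.2

Set $\epsilon=\max\{u_{k_0}(p,q),c_k(p)/2,c_k(q)/2\}$. Call a point *good* if it is $(k,2\epsilon)$-core. Both $p$ and $q$ are good, and our goal is to connect them in $G_k(2\epsilon)$.

Take a path $p=x_0,x_1,\dots,x_\ell=q$ in $G_{k_0}(\epsilon)$. It suffices to connect two good points $x_a,x_b$ such that no $x_i$ with $a<i<b$ is good. If $b=a+1$, they are adjacent. So assume $b>a+1$, which implies $k>k_0$.

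Set $s=k-k_0-1$. The hypothesis on $k$ gives $0\le2s<k_0$. For each $i\in[a,b]$, choose $N_i\subseteq B(x_i,\epsilon)$ with exactly $k_0$ points. Define $D(i,j)=|N_i\setminus N_j|$. This function is symmetric, obeys the triangle inequality, and satisfies $|N_i\cup N_j|=k_0+D(i,j)$. We have:

- Fact 1: Any two points of the same $N_i$ are within distance $2\epsilon$.
- Fact 2: If $D(i,j)>s$, every point of $N_i\cap N_j$ is good. Indeed, its ball of radius $2\epsilon$ contains $N_i\cup N_j$, which has at least $k$ points.
- Fact 3: $D(i,i+1)\le s$ for $a\le i<b$. Indeed, one of $x_i,x_{i+1}$ is not good, and its ball of radius $2\epsilon$ contains $N_i\cup N_{i+1}$.

If $N_a$ and $N_b$ intersect, then $\mathit{dist}(x_a,x_b)\le2\epsilon$ and we are done. Assume therefore that $D(a,b)=k_0>2s$.

**Lemma B.1.** *For each $i\in[a,b-1]$, there are good points $y_i\in N_i$ and $y_i'\in N_{i+1}$ with $\mathit{dist}(y_i,y_i')\le2\epsilon$.*

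*Proof.* Call an index $j\in[a,b]$ *near* if $D(j,i)\le s$ and $D(j,i+1)\le s$. The index $i$ is near by Fact 3. The indices $a$ and $b$ cannot both be near, because $D(a,b)>2s$. So some index $j$ is not near but is adjacent to a near index. By Fact 3, both $D(j,i)$ and $D(j,i+1)$ are at most $2s<k_0$. Thus $N_j$ intersects both $N_i$ and $N_{i+1}$.

*Case I: $D(j,i)>s$ and $D(j,i+1)>s$.* Take any $y_i\in N_j\cap N_i$ and $y_i'\in N_j\cap N_{i+1}$. They are good by Fact 2, and within distance $2\epsilon$ by Fact 1.

*Case II: $D(j,i)>s$ and $D(j,i+1)\le s$.* Each of $N_j$ and $N_i$ misses at most $s$ points of $N_{i+1}$. Since $2s<k_0$, some point belongs to all three sets. It is good by Fact 2, and we take it as both $y_i$ and $y_i'$.

*Case III: $D(j,i)\le s$ and $D(j,i+1)>s$.* Symmetric to Case II. □

Now consider the sequence $x_a,\ y_a,\ y_a',\ y_{a+1},\ y_{a+1}',\ \dots,\ y_{b-1}',\ x_b$. All its points are good. The first and last steps have length at most $\epsilon$. The others have length at most $2\epsilon$, by Lemma B.1 and Fact 1. The sequence therefore connects $x_a$ to $x_b$ in $G_k(2\epsilon)$. □

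## C PROOF OF LEMMA 4.5

Let $p\prec_g r\prec_g q$. Set $\epsilon=u_k(p,q)>0$ and $H=\max\{1,g/k\}\cdot\epsilon$.

Taking $j=k$ in the definition of $\omega_g$ shows that every edge of $G_k(\epsilon)$ has weight at most $H$. So $p$ and $q$ are in the same component of the graph of pairs with $\omega_g\le H$. This component is contiguous on the axis and hence contains $r$. Take a path from $p$ to $r$ in it.

For each edge $e=(z,z')$ of the path, let $j$ attain the minimum in $\omega_g(z,z')$, and set $\ell_e=H\min\{1,j/g\}$. Then
$$\mathit{dist}(z,z')\le\ell_e\le H,\qquad|B(z,\ell_e)|\ge j\ge g\ell_e/H.\tag{4}$$

Set $L=4Hk/g$. We claim that every point $x$ of the path is $(k,L+2H)$-core.

*Case I: $\mathit{dist}(x,p)\le L$.* Then $c_k(x)\le L+c_k(p)\le L+\epsilon\le L+H$.

*Case II: $\mathit{dist}(x,p)>L$.* Associate with each edge $e=(z,z')$ the interval
$$J_e=[\,\mathit{dist}(x,z)-\ell_e,\ \mathit{dist}(x,z)+\ell_e\,].$$
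It contains the distances from $x$ to both endpoints of $e$. As the path visits both $x$ and $p$, these intervals cover $[0,L]$.

Choose a minimal subcover. No real number lies in three of its intervals, since among three intervals with a common point, one is contained in the union of the other two. Each chosen interval meets $[0,L]$, so its right end is at most $L+2H$. Their lengths add up to at least $L$, so $\sum\ell_e\ge L/2$.

Every point of $B(z,\ell_e)$ has its distance from $x$ in $J_e$. The balls of the chosen edges thus lie in $B(x,L+2H)$, and each point belongs to at most two of them. By (4),
$$|B(x,L+2H)|\ge\frac12\sum_e\frac{g\ell_e}{H}\ge\frac{gL}{4H}=k.$$
This proves the claim.

The edges of the path have length at most $H$. Therefore
$$u_k(p,r)\le L+2H=\Big(\frac{4k}{g}+2\Big)\max\Big\{1,\frac gk\Big\}\epsilon\le6\max\Big\{\frac kg,\frac gk\Big\}\,u_k(p,q).$$
The lemma now follows from Lemma 3.2. □

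## D PROOF OF THEOREM 5.8

It suffices to consider $\gamma=1.15$ and sufficiently large $n$.

**Rings.** A *ring* has integer parameters $s\ge1$ and $M\ge2s+4$. We describe it with radius 1 and centered at the origin. It consists of

- four *corners* $p_1=(0.8,0.6)$, $p_2=(-0.8,0.6)$, $p_3=(-0.8,-0.6)$, $p_4=(0.8,-0.6)$;
- two *poles* $q_1=(0,1)$ and $q_2=(0,-1)$;
- an *outer pile* of $2s+4$ points at each $2p_i$, and one of $s+3$ points at each $2q_i$.

A ring has $10s+28\le38s$ points. We require that exactly $M$ other points, called *inner*, lie within distance $0.01$ of the origin, and that all remaining points of the dataset are at distance at least 10 from the origin.

**Lemma D.1.** *If $M+6<k\le M+s+6<k'\le M+2s+6$, no axis serves both $k$ and $k'$ with distortion 1.15.*

*Proof.* For any radius $H\in[1.01,1.4]$, the ball sizes are as follows.

- An inner point has at most $M+6$ points in its ball, because the outer piles are at distance at least $1.99$.
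- A point of an outer pile has at most $2s+10\le M+6$, because the other piles and the inner points are at distance greater than $1.7$.
- A pole has exactly $M+s+6$: the inner points, itself, its own pile, and the two nearest corners. Everything else is at distance greater than $1.6$.
- A corner has at least $M+2s+6$: the inner points, itself, its own pile, and the nearest pole.

Thus, among the ring and its inner points, the $(k,H)$-core points are the corners and the poles. The $(k',H)$-core points are the corners alone.

For $k$, the poles connect $p_1$ to $p_2$ and $p_3$ to $p_4$ at radius $1.01$. The upper and lower groups are $1.2$ apart, so they stay separate below radius $1.2>1.15\cdot1.01$.

For $k'$, the pairs $p_1p_4$ and $p_2p_3$ are connected at radius $1.2$. They are $1.6$ apart, so they are still separate at radius $1.4>1.15\cdot1.2$.

By (3), an axis serving both values has no corner between the members of any of these four pairs. This is impossible, as an ordering of the four corners has only three adjacent pairs. □

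**Towers.** A *tower* is a sequence of at most $T$ concentric rings with the same $s$. The $j$-th ring has radius $r_j=1000^j$ and parameter $M_j$, where $M_{j+1}\ge M_j+38s$.

Build the tower from the inside out. Before adding ring $j$, add a pile at distance $r_j/100$ from the center so that the tower has exactly $M_j$ points. This is possible because a ring has at most $38s$ points. Everything added before ring $j$ lies within $r_j/100$ of the center, and everything added after it lies at distance at least $10r_j$. So, after rescaling, each ring meets its requirements.

**The dataset.** Let $K\ge16$ be a power of 2. For each $s=1,2,4,\dots,K/2$, divide the values in $(2K,3K]$ into $K/(2s)$ consecutive *blocks* of length $2s$. To the block $(z,z+2s]$, assign a ring with parameters $s$ and $M=z-6$. Note that $M\ge2K-6\ge2s+4$.

Any two distinct values in $(2K,3K]$ lie in opposite halves of some block. By Lemma D.1, they need different axes. Hence at least $K$ axes are required.

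It remains to pack the rings into towers. For each $s$, split the blocks into 19 classes by their index modulo 19. Within a class, consecutive values of $M$ differ by $38s$. The rings of a class can therefore be put into towers $T$ at a time. The number of towers is at most
$$\sum_s\Big(\frac{K}{2sT}+19\Big)\le\frac KT+19\log K.$$
Each tower has at most $3K+19K=22K$ points, so the dataset has $O(K^2/T+K\log K)$ points. If $T\le n/\log^2n$, we can take $K=\Theta(\sqrt{nT})$.

Space the towers $100\cdot1000^T$ apart along a line. All violations of (3) have at least a constant margin, so after perturbation the spread is at most $Cn^2\cdot1000^T$ for an absolute constant $C$. Choose
$$T=\big\lfloor\log_{1000}\big(\Delta/(Cn^2)\big)\big\rfloor.$$
The assumptions on $\Delta$ give $T=\Theta(\log\Delta)$ and $T\le n/\log^2n$. The spread is then at most $\Delta$, and $K=\Theta(\sqrt{n\log\Delta})$. □
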